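# Group Spectral Search and the Computational Threshold for Block Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\ell_{2,0}$ constrained least squares for a Gaussian matrix with $N$ blocks of large but fixed length $d$. Let $\beta$ be the fraction of active blocks and $\kappa$ the ratio of measurements to unknowns. The known guarantee for recovering all block-sparse signals by $\ell_{2,1}$ minimization requires $\kappa>4\beta(1-\beta)$. We give a polynomial-time algorithm that needs only $\kappa>3\beta(1-\beta)$ when $\beta<1/5$, and $\kappa>4\beta/(1+3\beta)$ otherwise. For every observation, it returns a block-sparse fit whose residual is within a constant factor of the global minimum. For $\beta>1/3$, it recovers all signals with $k=\lfloor\beta N\rfloor$ active blocks from exactly $2kd$ measurements. We also prove a lower bound against low-degree polynomial tests. It matches the algorithm for every $\beta$ outside $[1/5,1/3)$, and is within a factor $25/24$ on that interval. In the low-degree sense, the efficient sample size at low density is $3kd$, and the computational gap for recovery closes exactly at $\beta=1/3$.

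**Keywords:** group sparsity, $\ell_{2,0}$ minimization, strong threshold, free probability, low-degree polynomials.

## 1. Introduction

Algorithms for block-sparse regression fall into three main classes. Convex methods, such as group Lasso [2], replace the number of active blocks by the $\ell_{2,1}$ norm. Greedy methods select blocks one at a time [3]. Thresholding methods alternate descent steps with the removal of small blocks [4].

Chonavel, Aïssa-El-Bey and Hajji [1] attack the $\ell_{2,0}$ criterion directly with a Group Hard Thresholding Algorithm (GHTA). They establish convergence to a fixed point and observe better recovery than with group Lasso. They also describe a problem on which greedy selection reaches a poor local minimum. This raises a quantitative question: how much of the advantage of $\ell_{2,0}$ over $\ell_{2,1}$ can an efficient algorithm guarantee?

The standard setting has a Gaussian matrix, many blocks and a large fixed block length, and asks for recovery of all signals. Uniqueness requires $\kappa\geq2\beta$. Stojnic, Parvaresh and Hassibi [5] showed that $\ell_{2,1}$ minimization approaches this limit as $\kappa\to1$. Stojnic [6] treated every ratio, and his condition tends to $\kappa>4\beta(1-\beta)$ as $d$ grows. We know of no better published uniform guarantee in this setting.

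Fewer measurements suffice in other settings. Message passing with James–Stein shrinkage approaches $\kappa=\beta$ for a signal independent of the matrix [7]. Algebraically designed matrices allow $\kappa=2\beta$ [8]. Neither result covers all signals for a given Gaussian matrix.

We show that the answer is governed by a new curve. Let $F$ collect the block directions of a current estimate, and let $Q$ project onto the row space of the matrix. Only boundedly many eigenvalues of $F^TQF$ are far from $\kappa$, so one can search along all the corresponding eigenvectors. Above the curve, this search cannot stall. Below it, a sparse signal can be chosen whose observation no low-degree polynomial distinguishes from that of a dense signal.

Several ingredients come from earlier work. Enumerating a few outlying eigenvectors follows [11], and the decreasing-error argument follows [12]. Removing the penalty on detected blocks is the idea of [13]. Lemma 2 is a simultaneous form of Gordon's inequality [9], obtained from the intrinsic freeness theorem of [10]. The lower bound uses the low-degree method [14] and draws on quiet planting [15], spectral moment matching [16] and invariant tensor expansions [17].

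The contributions are: **(i)** a polynomial-time algorithm, the Group Spectral Search Algorithm (GSSA), with a global guarantee for every observation; **(ii)** uniform recovery from the minimum possible number of Gaussian measurements at fixed block length when $\beta>1/3$; and **(iii)** a low-degree barrier in which the matrix is exactly Gaussian. The upper and lower bounds do not meet for $1/5\leq\beta<1/3$. The constants in the algorithm are large, and we make no claim of practical speed.

Section 2 states the results. Section 3 establishes two properties of Gaussian matrices, which Section 4 uses to analyze GSSA. Section 5 proves the barrier. Section 6 gives consequences and a comparison, and Section 7 concludes.

**Notations.** A vector $w\in\mathbb R^n$, $n=Nd$, has blocks $w_i\in\mathbb R^d$. We write $\|w\|_{2,1}=\sum_i\|w_i\|$, and $\|w\|_{2,0}$ for the number of nonzero blocks. The vector $w_S$ keeps the blocks indexed by $S$ and is zero elsewhere. Unmarked norms are Euclidean or operator norms, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The positive constants $c,C$ may change between lines and never depend on $N$ or $d$.

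## 2. Problem formulation

Let $A\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and put $\kappa=m/n$. Given $y=Aw+\zeta$, we consider

$$\min_{\|w\|_{2,0}\leq k}\|y-Aw\| \tag{1}$$

and the penalized criterion of [1],

$$\mathcal L(w)=\|y-Aw\|^2+\alpha\|w\|_{2,0}. \tag{2}$$

### 2.1. Main results

For $0<\beta<1$, define

$$\psi(\beta)=\begin{cases}3\beta(1-\beta),&\beta\leq\frac13,\\[1mm] \dfrac{4\beta}{1+3\beta},&\beta\geq\frac13,\end{cases}
\qquad
\psi^+(\beta)=\begin{cases}3\beta(1-\beta),&\beta<\frac15,\\[1mm] \dfrac{4\beta}{1+3\beta},&\beta\geq\frac15.\end{cases}$$

These functions agree outside $[1/5,1/3)$, and $\beta<\psi\leq\psi^+\leq\frac{25}{24}\psi$ everywhere.

**Theorem 1.** *Fix $\beta\in(0,1)$ and $\epsilon>0$. There are $d_0,N_0,c,C$ with the following property. If $d\geq d_0$, $N\geq N_0$ and $\psi^+(\beta)+\epsilon\leq\kappa\leq1$, then with probability at least $1-e^{-cn}$, for every $y\in\mathbb R^m$ and every $k\leq\beta N$, GSSA returns $\hat w$ such that*

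$$\|\hat w\|_{2,0}\leq k,\qquad \|y-A\hat w\|\leq C\min_{\|w\|_{2,0}\leq k}\|y-Aw\|.$$

*It uses at most $C$ eigendecompositions and second-order cone programs, and $O(n^3)$ further operations.*

We treat these standard subproblems as solved exactly.

For the converse, let $\mathbb P_0$ be the law of $(A,Ax)$, where $x$ is a uniform unit vector in the row space of $A$. Up to scaling, $Ax$ is the observation of a dense Gaussian signal.

**Theorem 2.** *Fix $0<\beta<\kappa_0<\psi(\beta)$. Let $N\to\infty$ with $k/N\to\beta$, $\kappa\to\kappa_0$ and $d=o(\sqrt N)$. There is a law $\mathbb P_1$ of $(A,y)$ such that:*

*(a) $A$ has exactly the Gaussian law;*

*(b) with probability tending to one, $y=Aw$ for some $w$ with $\|w\|_{2,0}\leq k$;*

*(c) for large $N$, every polynomial $f(A,y)$ of degree at most $(N/d^2)^c$ satisfies*

$$|\mathbb E_1f-\mathbb E_0f|\leq(d^2/N)^{1/16}\sqrt{\operatorname{Var}_0f}.$$

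Under $\mathbb P_0$ there is almost surely no solution with $k$ blocks, because $kd<m$. Any decoder with the guarantee of Theorem 1 therefore distinguishes the two laws. So does any decoder that recovers all signals with $k$ blocks.

Theorem 2 is unconditional for polynomial tests. For general algorithms it is evidence of hardness [14], not a proof. In particular, lattice methods beat such barriers in some noiseless problems [18].

### 2.2. Review of the tools

**Concentration** [19]. Let $Q$ be a uniformly random orthogonal projector of given rank on $\mathbb R^n$. If $f$ is $L$-Lipschitz for the Frobenius norm, then

$$\mathbb P\big(|f(Q)-\mathbb Ef(Q)|\geq t\big)\leq2e^{-cnt^2/L^2}. \tag{3}$$

Hence $f(Q)-\mathbb Ef(Q)$ has $L^p$ norm at most $CL\sqrt{p/n}$.

**Gaussian singular values** [22]. The singular values of a standard Gaussian $p\times q$ matrix, $p\geq q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

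**Intrinsic freeness** [10, Theorem 2.1]. Let $X=X_0+\sum_lg_lX_l$, with symmetric $p\times p$ coefficients and independent standard Gaussians $g_l$. Define $X_{\rm free}$ by replacing the $g_l$ with free standard semicircular operators. Put $\sigma^2=\|\sum_{l\geq1}X_l^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within

$$C\big(\sqrt{\sigma v}\,(\log p)^{3/4}+vt\big) \tag{4}$$

of the spectrum of $X_{\rm free}$.

**Wachter's law** [20, 21]. Let $Q$ be a uniform projector and $Z$ a fixed projector, with relative ranks tending to $\kappa,\beta\in(0,1)$. Put

$$\lambda_\pm=\Big(\sqrt{\kappa(1-\beta)}\pm\sqrt{\beta(1-\kappa)}\Big)^2. \tag{5}$$

Each open subinterval of $[\lambda_-,\lambda_+]$ contains an eigenvalue of $QZQ$ with probability tending to one.

**Invariant tensors** [21]. The tensors invariant under an orthogonal group are spanned by the tensors $\delta_\pi$, where $\pi$ pairs the slots and $\delta_\pi$ places an identity matrix on each pair.

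## 3. Block-wise properties of a random row space

Let $Q$ project onto the row space of $A$, and put $K=I-Q$. In this section $\kappa$ stays in a fixed compact subset of $(0,1)$.

A *block frame* is an isometry $F:\mathbb R^N\to\mathbb R^n$ of the form $F\xi=(\xi_1f_1,\dots,\xi_Nf_N)$, with unit vectors $f_i\in\mathbb R^d$.

**Lemma 1.** *For every $\delta\in(0,1/2)$ there are $r,d_0$ such that, for $d\geq d_0$, the following holds with probability at least $1-e^{-n}$. For every block frame $F$, at most $r$ eigenvalues of $F^TQF$ lie outside $[\kappa-\delta,\kappa+\delta]$.*

**Proof.** Let $X=FV$, where $V$ has $r_0$ orthonormal columns. By (3),

$$\mathbb P\big(|\operatorname{tr}(X^TQX)-\kappa r_0|>\delta r_0/2\big)\leq2e^{-cn\delta^2r_0}.$$

The pairs $(F,V)$ have a $\delta/8$-net in operator norm with at most $(24/\delta)^{n+Nr_0}$ elements. Passing to this net changes the trace by at most $\delta r_0/2$.

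If $r_0,d\geq C\delta^{-2}\log(24/\delta)$, a union bound therefore gives $|\operatorname{tr}(X^TQX)-\kappa r_0|\leq\delta r_0$ for all pairs. Fewer than $r_0$ eigenvalues can then lie on either side of the interval. Take $r=2r_0$. ∎

Gordon's inequality says that a vector in the kernel, or in the row space, must be spread over many blocks. The next lemma provides one linear map that witnesses this for several such vectors at once.

**Lemma 2.** *For every $\delta>0$ and all sufficiently large $d,N$, the following holds with probability at least $1-e^{-cn}$. Given $h_1,h_2,h_3\in\operatorname{ran}K$ and $g_1,g_2,g_3\in\operatorname{ran}Q$ of norm at most $2$, there is a linear map $\Psi$ from $\mathbb R^n$ to a Hilbert space such that*

$$\|\Psi z\|\leq\frac{\|z\|_{2,1}}{\sqrt{\kappa N}}\quad\text{for all }z, \tag{6}$$

*and, for all $j,l$,*

$$\big|\langle\Psi h_j,\Psi h_l\rangle-\langle h_j,h_l\rangle\big|\leq\delta,\qquad
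\Big|\langle\Psi g_j,\Psi g_l\rangle-\frac{1-\kappa}{\kappa}\langle g_j,g_l\rangle\Big|\leq\delta. \tag{7}$$

**Proof.** We construct the map in the free model and then transfer it to $A$.

**1. The free model.** Let $\mathcal F$ be a countable direct sum of copies of the real full Fock space over $\mathbb R^{m\times n}$. Its creation operators $l_{pq}$ are isometries with orthogonal ranges, and the operators $l_{pq}+l_{pq}^*$ form a free semicircular family. The free model of $A$ is

$$\mathsf a=\mathsf o+\mathsf c:\mathcal F^n\to\mathcal F^m,\qquad \mathsf o=m^{-1/2}[l_{pq}],\quad \mathsf c=m^{-1/2}[l_{pq}^*].$$

Here $\mathsf o^*\mathsf o=I$, and each block of $\mathsf c$ satisfies $\mathsf c_i\mathsf c_i^*=I/(\kappa N)$. Thus $\mathsf u=\sqrt\kappa\,\mathsf c^*$ is an isometry, and $\mathsf a^*$ is bounded below by $\kappa^{-1/2}-1$.

Let $\mathsf k$ project onto $\ker\mathsf a$, and put $\mathsf q=I-\mathsf k$. Set $T=\mathsf u\mathsf o$ and $W=I-\mathsf u\mathsf u^*$. Then $T$ is an isometry, $WT=0$, and

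$$\mathsf a=\kappa^{-1/2}\mathsf u^*(I+\sqrt\kappa\,T).$$

The spaces $T^j\operatorname{ran}W$ are mutually orthogonal. Hence the operator $U=\sqrt{1-\kappa}\sum_{j\geq0}(-\sqrt\kappa\,T)^jW$ satisfies

$$U^*U=W,\qquad UU^*=\mathsf k,\qquad WU=\sqrt{1-\kappa}\,W.$$

It follows that $\mathsf kW\mathsf k=(1-\kappa)\mathsf k$ and $W\mathsf qW=\kappa W$. Consequently $E=\mathsf qW\mathsf q/\kappa$ is a projector, and $\mathsf q-E$ is a projector orthogonal to $W$. The operator $\Phi=\mathsf u\mathsf u^*-\kappa(\mathsf q-E)$ therefore satisfies

$$0\preceq\Phi\preceq\kappa\,\mathsf c^*\mathsf c,\qquad \mathsf k\Phi\mathsf k=\kappa\mathsf k,\qquad \mathsf q\Phi\mathsf q=(1-\kappa)\mathsf q.$$

So $\Psi_0=(\Phi/\kappa)^{1/2}$ obeys (6), and obeys (7) with no error, in the free model.

**2. Comparison of quadratic forms.** Let $\mathcal K$ be the space of $n\times6$ matrices $X=[H,G]$ whose first three columns lie in $\ker A$ and whose last three lie in $\operatorname{ran}A^T$. Define $\mathcal K_{\rm free}$ in the same way. For symmetric $6\times6$ matrices $D_1,\dots,D_N$, put

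$$D[X]=\sum_i\operatorname{tr}(D_iX_i^TX_i).$$

Fix $\delta'\in(0,1)$. We claim that, with probability at least $1-e^{-cn}$, every $D$ with $\max_i\|D_i\|\leq1$ satisfies

$$\min_{X\in\mathcal K,\ \|X\|_F=1}D[X]\ \geq\inf_{X\in\mathcal K_{\rm free},\ \|X\|_F=1}D[X]-\delta'. \tag{8}$$

For $V\in\mathbb R^{m\times3}$, let $B(H,G,V)=(AH,\,G-A^TV)$, and form the symmetric matrix

$$L(D)=\begin{pmatrix}D\oplus0&B^T\\B&0\end{pmatrix}.$$

It is affine in $A$, with $\sigma=O(1)$ and $v=O(n^{-1/2})$. It is also $1$-Lipschitz in $\max_i\|D_i\|$. For fixed $\gamma>0$, the set $\max_i\|D_i\|\leq2$ has a $\gamma$-net of size $e^{C_\gamma N}$.

Apply (4) on this net with $t=c\gamma\sqrt n$. For large $d,N$, with the claimed probability, every eigenvalue of every such $L(D)$ is within $3\gamma$ of the spectrum of $L_{\rm free}(D)$.

Let $\lambda\in[-1,1]$ be the left side of (8). The Lagrange equations at the minimizer show that $L(D-\lambda I)$ is singular.

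Suppose (8) fails. Since $\mathsf a^*$ is bounded below, the form $(D-\lambda I)\oplus0$ is at least $c\delta'$ on unit vectors of $\ker B_{\rm free}$, and $B_{\rm free}^*$ is bounded below. Hence $L_{\rm free}(D-\lambda I)$ has an inverse of norm at most $C/\delta'$. Indeed, one solves successively for the component orthogonal to $\ker B_{\rm free}$, the component in that kernel, and the multiplier. Taking $3\gamma<\delta'/C$ gives a contradiction.

**3. Transfer.** The tuples $(\tilde X_i^*\tilde X_i)_{i\leq N}$ arising from unit elements of $\mathcal K_{\rm free}$ form a convex set, by taking weighted direct sums. By (8) and separation, for every unit $X\in\mathcal K$ there is a unit $\tilde X\in\mathcal K_{\rm free}$ with

$$\sum_i\|X_i^TX_i-\tilde X_i^*\tilde X_i\|_*\leq2\delta'.$$

For positive semidefinite matrices, $\|P^{1/2}-R^{1/2}\|_F^2\leq\|P-R\|_*$ [23]. Polar decomposition therefore gives isometries $J_i:\mathbb R^d\to\mathcal F^d$ such that

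$$\sum_i\|J_iX_i-\tilde X_i\|_F^2\leq2\delta'.$$

Apply this to the six given vectors, after normalization, and set $\Psi=\Psi_0\bigoplus_iJ_i$. Then (6) holds, and the errors in (7) are $O(\sqrt{\delta'})$. Choose $\delta'$ small enough. ∎

Apply the lemma to $Kh$ for a unit vector $h$, and use $\|\Psi\|\leq\kappa^{-1/2}$. With $\mu=\kappa N$ and $M=1+\kappa^{-1/2}$, this gives

$$(1-\sqrt\delta)\|h\|\leq M\|Qh\|+\mu^{-1/2}\|h\|_{2,1}\qquad\text{for all }h. \tag{9}$$

## 4. Group Spectral Search Algorithm (GSSA)

Choose $\kappa_0<1$ strictly between $\psi^+(\beta)$ and $\psi^+(\beta)+\epsilon$. If $\beta<1/5$, also require $\kappa_0<12/25$. Choose $\rho\in(0,1)$ so that $\beta'=(1+\rho)\beta<1$ and $\psi^+(\beta')<\kappa_0$. Put $s=\lfloor\beta'N\rfloor$.

Except in its final step, GSSA uses only the first $\lfloor\kappa_0n\rfloor$ rows. The symbols $Q,K,\kappa$ now refer to these rows. We assume the conclusions of Lemmas 1 and 2 for a small $\delta$, fixed below, and put $\tau=\delta/\sqrt r$.

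**Algorithm 1: Spectral search**

> **Input:** $\bar y\in\operatorname{ran}Q$.
>
> Build a tree of depth $\lceil\tau^{-2}\rceil$ with root $z=\bar y$. At each node $z$:
>
> 1. Form the block frame $F$ with $f_i=z_i/\|z_i\|$, choosing any unit vector if $z_i=0$.
> 2. Compute orthonormal eigenvectors $\phi_1,\dots,\phi_r$ of $F^TQF$ whose eigenvalues are farthest from $\kappa$. Put $\phi_0=(1,\dots,1)/\sqrt N$.
> 3. Create the children $z\pm\tau KF\phi_l$, for $0\leq l\leq r$.
>
> **Return:** all nodes.

The number of nodes is independent of $N$ and $d$.

### 4.1. Analysis of the search

**Theorem 3.** *If $\|w\|_{2,0}\leq s$, $\|w\|\leq1$ and $\|\bar y-Qw\|\leq\tau$, then some node of Algorithm 1 satisfies $\|z-w\|^2\leq C\delta$, where $C$ does not depend on $\delta$ or $r$.*

**Proof.** We write $\approx$ and $\lesssim$ for equality and inequality up to an additive $O(\delta)$.

**1. Some node has error nearly orthogonal to all its search directions.** Put $e=w-z$. At every node $\|Qe\|\leq\tau$, and at the root $\|Ke\|\leq1$. If $|\langle Ke,F\phi_l\rangle|\geq\tau$, one child decreases $\|Ke\|^2$ by at least $\tau^2$. Following such children, we reach a node with

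$$\|e\|\leq2,\qquad |\langle e,F\phi_l\rangle|\leq2\tau\quad(0\leq l\leq r). \tag{10}$$

We show that this node is close to $w$.

**2. Decomposition of the error.** Let $S$ have size $s$ and contain the support of $w$. Put $\beta_0=s/N$ and

$$\xi=F^Te,\qquad u=F\xi,\qquad a=u_S,\qquad b=u_{S^c},\qquad v=e-u.$$

For $i\notin S$ we have $e_i=-\|z_i\|f_i$. Thus $\xi_i\leq0$ off $S$, the vector $v$ is supported on $S$, and $a,b,v$ are mutually orthogonal.

Let $\ell=\|b\|_{2,1}/\sqrt N$. The case $l=0$ of (10) gives $\ell\leq\|a\|_{2,1}/\sqrt N+2\tau$. By Cauchy–Schwarz,

$$\ell^2\lesssim\beta_0\|a\|^2,\qquad \ell^2\leq(1-\beta_0)\|b\|^2. \tag{11}$$

Lemma 1 and the other cases of (10) give $\|(F^TQF-\kappa I)\xi\|\leq4\delta$. Since $u,b\in\operatorname{ran}F$,

$$\langle Qu,u\rangle\approx\kappa\|u\|^2,\qquad \langle Qu,b\rangle\approx\kappa\|b\|^2. \tag{12}$$

**3. Inner product relations.** Apply Lemma 2 to $Ke,Ku,Kb$ and $Qu,Qb,0$. Write

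$$\hat e=\Psi e,\quad \hat u=\Psi u,\quad \hat b=\Psi b,\quad p=\Psi Ku,\quad q=\Psi Kb.$$

Put $\sigma=1-\kappa$, $U=\|u\|^2$ and $B=\|b\|^2$. The kernel part of (7), together with (12), gives

$$\|\hat e\|^2\approx\|e\|^2,\quad \langle p,\hat e\rangle\approx U,\quad \langle q,\hat e\rangle\approx B,\quad \|p\|^2\approx\sigma U,\quad \langle p,q\rangle\approx\sigma B. \tag{13}$$

Using the row-space part as well, we get

$$\|\hat u-p\|^2\approx\sigma U,\qquad \langle\hat u-p,\hat b-q\rangle\approx\sigma B,\qquad \sigma\|q\|^2+\kappa\|\hat b-q\|^2\approx\sigma B.$$

With $P=\langle p,\hat b\rangle$ and $P'=\langle q,\hat b\rangle$, these become

$$2\langle p,\hat u\rangle\approx\|\hat u\|^2,\qquad \langle q,\hat u\rangle\approx\langle\hat u,\hat b\rangle-P,\qquad \|q\|^2\approx\sigma B+2\kappa P'-\kappa\|\hat b\|^2. \tag{14}$$

Expanding $\|p-\sigma\hat e\|^2\geq0$ also gives

$$\|u\|^2\lesssim(1-\kappa)\|e\|^2,\qquad\text{equivalently}\qquad \kappa\|e\|^2\lesssim\|v\|^2. \tag{15}$$

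**4. The case $\beta\geq1/5$.** By (6) and (13),

$$\kappa\|e\|^2\lesssim\big(\ell+\sqrt{\beta_0}\,\|a+v\|\big)^2\leq\frac{2\ell^2}{1-\beta_0}+\frac{2\beta_0}{1+\beta_0}\|a+v\|^2.$$

From (11), $\frac{1+\beta_0}{1-\beta_0}\ell^2\lesssim\beta_0(\|a\|^2+2\|b\|^2)$. Together with (15), this yields

$$\kappa\|e\|^2\lesssim\frac{2\beta_0}{1+\beta_0}\big(\|e\|^2+\|u\|^2\big)\lesssim\frac{2\beta_0(2-\kappa)}{1+\beta_0}\|e\|^2.$$

The quantity $\kappa(1+3\beta_0)-4\beta_0$ is bounded below by a positive constant. Hence $\|e\|^2=O(\delta)$.

**5. A positive quadratic form for $\beta<1/5$.** Write $\kappa=3t(1-t)$ with $0<t<1/5$. Then $t-\beta_0$ is bounded below by a positive constant. Set

$$\gamma=2-3t,\qquad \eta=1-3t,\qquad \omega=3-6t,$$

$$\lambda_1=2\eta(2-t)^2,\qquad \lambda_2=4-7t-t^2,\qquad \lambda_3=\lambda_1+4\sigma,\qquad \nu=(1-t)(4-21t+6t^2).$$

On this interval, $\lambda_1>0$, $\lambda_2,\lambda_3>2$ and $0\leq\nu\leq4$. Consider the vectors

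$$x_1=q-tp,\qquad x_2=\gamma\hat e-\eta\hat u-3\hat b,\qquad x_3=\omega\hat b-\eta\hat u-p$$

and the matrix

$$H=\begin{pmatrix}8&\gamma(3+2t)&6-t\\ \gamma(3+2t)&\gamma\lambda_2&\lambda_2\\ 6-t&\lambda_2&8-5t+t^2\end{pmatrix}.$$

This matrix is positive definite. Eight times the Schur complement of its first entry has diagonal entries

$$\gamma(14-53t+20t^2+12t^3)\geq6,\qquad 7(2-t)^2\geq22.$$

Its off-diagonal entry is $-4-20t+23t^2-6t^3$, which has absolute value at most $8$.

Put $J=\eta\big(\frac t2\|\hat u\|^2-\langle\hat u,\hat b\rangle\big)$. Equations (13) and (14) give

$$\begin{aligned}
\|x_1\|^2&\approx\sigma\big((1-2t)B+t^2U\big)+2\kappa P'-\kappa\|\hat b\|^2,\\
\langle x_1,x_2\rangle&\approx\gamma(B-tU)+P-3P'+J,\\
\langle x_1,x_3\rangle&\approx-\sigma(B-tU)+(\eta-t\omega)P+\omega P'+J,\\
\langle x_2,x_3\rangle&\approx\langle x_2,\omega\hat b-\eta\hat u\rangle-\gamma U+\tfrac\eta2\|\hat u\|^2+3P,\\
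\|x_3\|^2&\approx\|\omega\hat b-\eta\hat u\|^2+\sigma U+\eta\|\hat u\|^2-2\omega P.
\end{aligned}$$

Insert these in $\sum_{i,j}H_{ij}\langle x_i,x_j\rangle$. The coefficients of $P$ and $P'$ vanish. Now use

$$\Psi a=\hat u-\hat b,\qquad \Psi(a+\gamma v)=\gamma\hat e-\eta\hat u-\hat b,\qquad \|\hat e\|^2\approx U+\|v\|^2,\qquad U=\|a\|^2+B.$$

The remaining terms collect into

$$\begin{aligned}
0\leq\sum_{i,j}H_{ij}\langle x_i,x_j\rangle\approx{}&\lambda_1\Big(\frac\kappa t\|\Psi a\|^2-\|a\|^2\Big)+\lambda_2\Big(\frac\kappa t\|\Psi(a+\gamma v)\|^2-\|a+\gamma v\|^2\Big)\\
&+\lambda_3\frac\kappa t\|\Psi b\|^2-(\lambda_3-t\nu)\|a\|^2-(1-t)\nu\|b\|^2.
\end{aligned} \tag{16}$$

**6. Conclusion for $\beta<1/5$.** By (6), $\kappa\|\Psi b\|^2\leq\ell^2$. By (11), the second line of (16) is therefore at most

$$\ell^2\left(\frac{\lambda_3}{t}-\frac{\lambda_3-t\nu}{\beta_0}-\frac{(1-t)\nu}{1-\beta_0}\right)+O(\delta).$$

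The bracket vanishes at $\beta_0=t$. Its derivative in $\beta_0$ is at least $25-5>0$ on $(0,t]$, so it is nonpositive.

The vectors $a$ and $a+\gamma v$ are supported on $S$. Applying (6) to them in (16) gives

$$(1-\beta_0/t)\big(\lambda_1\|a\|^2+\lambda_2\|a+\gamma v\|^2\big)\lesssim0.$$

Since $a\perp v$, we obtain $\|v\|^2=O(\delta)$. Equation (15) completes the proof. ∎

### 4.2. From constant accuracy to the global guarantee

Theorem 3 gives only a small relative error, so it may miss weak blocks. We remove this limitation by alternating it with a convex program.

Put $\bar k=\lfloor\beta N\rfloor$. Fix $\theta>0$ with $\sqrt{s/\mu}\leq1-4\theta$, and let $j=\lfloor\min(\rho/2,\theta^2)\,\bar k\rfloor$. Take $\delta$ small enough that $\sqrt\delta\leq\theta$ and $\tau\leq\theta/(6M)$.

**Algorithm 2: GSSA**

> **Input:** $A,y,k$.
>
> Let $\bar y$ be the minimum-norm solution of the retained equations. Build a tree of index sets with root $T=\emptyset$. At each node with $|T|+j\leq s$:
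>
> 1. Compute $z_T\in\arg\min_z\ M\|\bar y-Qz\|+\mu^{-1/2}\|z_{T^c}\|_{2,1}$.
> 2. Obtain $\tilde z_T$ from $z_T$ by keeping the blocks in $T$ and the $j$ largest other blocks.
> 3. Put $\Lambda=M\|\bar y-Q\tilde z_T\|/(2\theta)$. If $\Lambda>0$, run Algorithm 1 on $(\bar y-Q\tilde z_T)/\Lambda$.
> 4. For each returned $z$, create the child $T\cup J'$, where $J'$ indexes the $j$ largest blocks of $\tilde z_T+\Lambda z$ outside $T$.
>
> For every $\tilde z_T$, fit $y$ by least squares on its $k$ largest blocks, using all rows.
>
> **Return:** the fit with the smallest residual.

The depth is at most $s/j=O(1)$, so the tree has bounded size.

**Proof of Theorem 1.** Let $w$ minimize (1), let $S$ be its support, and put $\bar\zeta=\bar y-Qw$. Call $T$ *good* if

$$|T\setminus S|\leq\tfrac\rho2\,|T\cap S|.$$

The root is good. Every good set satisfies $|T\cup S|+j\leq s$, so it is processed. We show that a good node either has a good child or satisfies

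$$\|\tilde z_T-w\|\leq\|\bar\zeta\|/\tau. \tag{17}$$

**1. Error of the convex program.** Let $J$ index the $j$ largest blocks of $w$ outside $T$. Put $R=(T\cup J)^c$, $\chi=\max_{i\in R}\|w_i\|$ and $h=z_T-w$. Comparing the objective at $z_T$ and at $w$ gives

$$M\|Qh\|+\mu^{-1/2}\|h_R\|_{2,1}\leq2M\|\bar\zeta\|+\mu^{-1/2}\big(\|h_J\|_{2,1}+2\bar k\chi\big).$$

Combining this with (9), we obtain

$$(1-\theta)\|h\|\leq2M\|\bar\zeta\|+2\sqrt{\bar k}\,\chi+\big(\sqrt{s/\mu}+\sqrt{j/\mu}\big)\|h\|.$$

Hence $\|h\|\leq(M\|\bar\zeta\|+\sqrt{\bar k}\chi)/\theta$.

By its definition, $\tilde z_T$ is at least as close to $z_T$ as $w_{T\cup J}$ is. So the vector $g=w-\tilde z_T$, which has at most $s$ nonzero blocks, satisfies

$$\|g\|\leq2\|h\|+\sqrt{\bar k}\,\chi\leq\frac3\theta\big(M\|\bar\zeta\|+\sqrt{\bar k}\,\chi\big). \tag{18}$$

**2. The search applies.** Suppose (17) fails, so that $\|\bar\zeta\|<\tau\|g\|$. Then (18) gives $0<\|g\|\leq6\sqrt{\bar k}\chi/\theta$.

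By (9), $M\|Qg\|\geq3\theta\|g\|$. Since $\bar y-Q\tilde z_T=Qg+\bar\zeta$, it follows that $\|g\|\leq\Lambda\leq M\|g\|/\theta$. Theorem 3 thus applies to $g/\Lambda$. For some returned $z$, the vector $z'=\tilde z_T+\Lambda z$ satisfies

$$\|z'-w\|^2\leq C\delta\,\bar k\chi^2,$$

with $C$ independent of $\delta$.

**3. The corresponding child is good.** Since $\chi>0$, we have $J\subset S$. Match each $i\in J'\setminus S$ with a distinct $i'\in J\setminus J'$. Then $\|z'_i\|\geq\|z'_{i'}\|$ and $\|w_{i'}\|\geq\chi$, so

$$\|z'_i-w_i\|+\|z'_{i'}-w_{i'}\|\geq\chi.$$

Therefore $|J'\setminus S|\leq2C\delta\bar k$. Fix $\delta$ so that this is at most $\rho j/4$ for large $N$. Then $|J'\cap S|\geq j/2$, and $T\cup J'$ is good.

**4. Final selection.** Each child has $j$ more elements than its parent, so a chain of good nodes must end. Its last node satisfies (17). Keeping the $k$ largest blocks of $\tilde z_T$ at most doubles its distance to $w$.

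With probability at least $1-e^{-cn}$, the Gaussian singular value bounds give $\|A\|\leq C$ and $\|\bar\zeta\|\leq C\|y-Aw\|$. This candidate therefore has residual at most $C\|y-Aw\|$. Refitting and selecting the best candidate can only decrease the residual. ∎

## 5. A low-degree barrier

We now prove Theorem 2. In this section $\beta=k/N$ and $\kappa=m/n$ denote the exact ratios, and $Q$ projects onto the full row space.

### 5.1. Construction of the hidden signal

Draw a Gaussian $A$, an independent uniform set $S$ of $k$ blocks, and a uniform unit vector $x_0\in\operatorname{ran}Q$. Let $Z$ project onto the blocks in $S$, and put $b=\|Zx_0\|^2$.

Suppose that some probability vector $(p_l)$ on the distinct positive eigenvalues $\lambda_l$ of $QZQ$ satisfies

$$\sum_lp_l\lambda_l=b,\qquad \sum_lp_l(\lambda_l-b)^2=\kappa b(1-b). \tag{19}$$

Choose the one of least Euclidean norm. Draw independent uniform unit vectors $g_l$ in the corresponding eigenspaces, and set $x=\sum_l\sqrt{p_l}\,g_l$. If (19) has no solution, set $x=x_0$.

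Let $\mathbb P_1$ be the law of $(A,Ax)$. Part (a) holds by construction.

**Proof of Theorem 2(b).** When (19) holds, the vector $w=\sum_l\sqrt{p_l}\,Zg_l/\lambda_l$ is supported on $S$ and satisfies $Qw=x$. Hence $Aw=Ax$.

By (3), $b-\beta\to0$ in probability. The attainable variances with mean $b$ form an interval, and two eigenvalues $\lambda<b<\lambda'$ give the variance $(b-\lambda)(\lambda'-b)$. It suffices to find, for the limiting ratios, variances on both sides of $\kappa\beta(1-\beta)$.

If $\kappa<3\beta(1-\beta)$, then (5) gives

$$(\beta-\lambda_-)(\lambda_+-\beta)=\kappa\big(4\beta(1-\beta)-\kappa\big)>\kappa\beta(1-\beta).$$

Eigenvalues near the two edges give a larger variance, and eigenvalues near $\beta$ give a smaller one.

Otherwise the hypothesis forces $\beta>1/3$ and $\kappa+\beta>1$, so $1$ is an eigenvalue. The condition $\kappa<4\beta/(1+3\beta)$ gives $\lambda_-<\beta(1-\kappa)<\lambda_+$. Pair the eigenvalue $1$ with eigenvalues on either side of $\beta(1-\kappa)$. ∎

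The rest of the proof uses only three properties of this construction.

- **(P1)** Given $S$, the projector $Q$ is uniform, and the law of $(Q,x)$ is invariant under the orthogonal maps that commute with $Z$.
- **(P2)** The vector $x$ is uniform on the sphere and independent of $S$. This follows from (P1) and $\|Zx\|=\|Zx_0\|$.
- **(P3)** The unit vector $v=(Z-bI)x/\sqrt{b(1-b)}$ is orthogonal to $x$, and $\|\langle v,Qv\rangle-\kappa\|_{L^p}\leq C\sqrt{p/n}$.

For (P3), equation (19) says exactly that $\langle v,Qv\rangle=\kappa$. In the other case $v$ equals the vector built from $x_0$. Given $x_0$ and $S$, the projector $Q-x_0x_0^T$ is uniform on $x_0^\perp$, so (3) applies to that vector.

### 5.2. Proof of Theorem 2(c)

Put $\varepsilon=d/\sqrt N$, and let $f$ have degree at most $D$, a sufficiently small power of $1/\varepsilon$.

**1. Reduction to polynomials in $Q$.** Write $A=(AA^T)^{1/2}\Theta$. Under both laws, given $(Q,x)$, the rows of $\Theta$ form a uniform orthonormal basis of $\operatorname{ran}Q$, and $AA^T$ is independent with the same fixed law.

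By invariant theory, averaging $f(A,Ax)$ over these variables gives, for each $x$, a polynomial of degree at most $D$ in $Q=\Theta^T\Theta$. This preserves both means and does not increase the null variance.

Fix $x$, and let $Y$ be the restriction of $Q-\kappa I$ to $\mathcal X=x^\perp$. Call a tensor *traceless* if all its contractions over two slots vanish. The orthogonal complement of the traceless tensors is spanned by tensors containing an identity factor.

Since $\operatorname{tr}Y$ is constant and $Y^2$ is affine in $Y$, an identity factor lowers the degree. By induction,

$$f=\sum_{j=0}^D\langle T_j,Y^{\otimes j}\rangle,$$

where $T_j=T_j(x)\in\mathcal X^{\otimes2j}$ is traceless and has the slot symmetries of $Y^{\otimes j}$.

Under $\mathbb P_0$, given $x$, these terms are orthogonal. Indeed, their mixed moments expand into pairings, and each pairing contracts two slots of the larger tensor.

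**2. A lower bound on the null variance.** We claim that, for $1\leq j\leq D$,

$$\mathbb E_0\big[\langle T_j,Y^{\otimes j}\rangle^2\mid x\big]\geq(c/n)^j\|T_j\|^2. \tag{20}$$

Put $n'=n-1$ and $l=2j$. Let $f_1,\dots,f_l$ be a uniform orthonormal family in $\mathcal X$, and write

$$\mathbb E(f_1\otimes\dots\otimes f_l)^{\otimes2}=\sum_\pi w_\pi\delta_\pi.$$

Contracting with each $\delta_\pi$ gives $Gw=\mathbf 1_{\pi_0}$. Here $G$ is the Gram matrix of the pairings, and $\pi_0$ matches the two copies of each $f_i$.

The entries of $G$ are nonnegative, its diagonal entries equal $n'^l$, and its row sums equal $n'(n'+2)\cdots(n'+2l-2)$. For $l^2\leq n'/4$, a Neumann series gives $\|n'^lw-\mathbf 1_{\pi_0}\|_1\leq1/2$.

Tracelessness implies $|\langle T_j\otimes T_j,\delta_\pi\rangle|\leq\|T_j\|^2$. Consequently

$$\mathbb E\langle T_j,f_1\otimes\dots\otimes f_{2j}\rangle^2\geq\tfrac12n^{-2j}\|T_j\|^2.$$

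Now generate $Q-xx^T$ from a uniform orthonormal basis of $\mathcal X$. Pair $p=\min(m-1,n-m)$ basis vectors $a_i$ of its range with basis vectors $a_i'$ of its kernel. Swapping each pair at random preserves the law and gives

$$Y=Y_0+\tfrac12\sum_{i\leq p}\epsilon_i\big(a_ia_i^T-a_i'a_i'^T\big),$$

with independent signs $\epsilon_i$.

The matrix $\frac12(a_ia_i^T-a_i'a_i'^T)$ is the symmetrized product of the orthonormal vectors $(a_i\pm a_i')/\sqrt2$. Thus the coefficient of each product of $j$ distinct signs in $\langle T_j,Y^{\otimes j}\rangle$ is distributed as $j!\langle T_j,f_1\otimes\dots\otimes f_{2j}\rangle$. Summing the second moments of these $\binom pj$ coefficients proves (20).

Let $M_j$ be the traceless part of $\mathbb E_1[Y^{\otimes j}\mid x]$. By (P2), (20) and Cauchy–Schwarz,

$$|\mathbb E_1f-\mathbb E_0f|^2\leq\operatorname{Var}_0f\,\sum_{j=1}^D(Cn)^j\,\mathbb E\|M_j\|^2. \tag{21}$$

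**3. Expansion in diagrams.** Given $(S,x)$, decompose $\mathcal X=\mathbb Rv\oplus\mathcal X_1\oplus\mathcal X_0$, where

$$\mathcal X_1=\operatorname{ran}Z\cap x^\perp,\qquad \mathcal X_0=\ker Z\cap x^\perp.$$

Let $P_1,P_0$ be the corresponding projectors. By (P1), the conditional law of $Y$ is invariant under $O(\mathcal X_1)\times O(\mathcal X_0)$. Hence

$$\mathbb E_1[Y^{\otimes j}\mid S,x]=\sum_\Gamma c_\Gamma e_\Gamma.$$

A diagram $\Gamma$ is a partial pairing of the $2j$ slots, whose edges have type 1 or type 0. The tensor $e_\Gamma$ places $P_1$ on each edge of type 1, $P_0+P_1$ on each edge of type 0, and $v$ in each unpaired slot. There are at most $(4j)^{2j}$ diagrams.

To extract $c_\Gamma$, choose $2j$ disjoint sets of scalar coordinates, depending only on $S$. Denote them by $I_t^1$, inside the blocks of $S$, and $I_t^0$, outside these blocks, for $t\leq j$. Give each size $h+1$, with $h\geq cn/j$.

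Let $\Pi_t^i$ project onto the vectors supported on $I_t^i$ and orthogonal to $x$. It has rank $h$ almost surely, and it annihilates $v$. Form a test tensor with $v$ in the unpaired slots of $\Gamma$ and, on its $t$-th edge,

$$\Delta_t=\Pi_t^1-\Pi_t^0\quad\text{(type 1)},\qquad \Delta_t=\Pi_t^0\quad\text{(type 0)}.$$

This tensor is orthogonal to every other $e_{\Gamma'}$. Its inner product with $e_\Gamma$ is $h^{|\Gamma|}$, where $|\Gamma|$ counts the edges.

The edges join the $j$ copies of $Y$ into paths and cycles. Therefore $h^{|\Gamma|}c_\Gamma$ is the conditional expectation of a product of factors

$$v^TY\Delta_{t_1}Y\cdots\Delta_{t_l}Yv\quad\text{(paths)},\qquad \operatorname{tr}(Y\Delta_{t_1}\cdots Y\Delta_{t_l})\quad\text{(cycles)}.$$

These factors have the following bounds in $L^{4j}$.

- A path with $l\geq1$ is bounded by $1$.
- A path with $l=0$ is bounded by $C\sqrt{j/n}$, by (P3).
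- A cycle with $l\geq2$ and only edges of type 0 is bounded by $n$.
- Every other cycle is bounded by $Cj^{3/2}$.

For the last bound, replace $Y$ by $Q-\kappa I$ and each $\Pi_t^i$ by the full coordinate projector. This changes the trace by at most $2l$. The result is an $l\sqrt n$-Lipschitz function of $Q$ with mean zero. For one edge, this follows from $\mathbb EQ=\kappa I$. If there is an edge of type 1, swapping its two coordinate sets reverses the sign. Now apply (3).

**4. Averaging over the support.** Let $\Xi$ be the compression of $Z-\beta I$ to $\mathcal X$, and put $R=\Xi-(1-b)vv^T$. Then

$$P_0+P_1=I_{\mathcal X}-vv^T,\qquad P_1=\beta I_{\mathcal X}+R.$$

So $e_\Gamma$ has the same traceless part as the tensor $\tilde e_\Gamma$ that carries $R$ on edges of type 1 and $-vv^T$ on edges of type 0.

Let primes refer to an independent support $S'$ with the same $x$. We have

$$\langle R,R'\rangle=d\big(|S\cap S'|-\beta^2N\big)+O(1),$$

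$$|\langle v,v'\rangle|\leq C\big(|\langle x,ZZ'x\rangle-\beta^2|+|b-\beta|+|b'-\beta|\big).$$

Hoeffding's inequality for sampling without replacement, (P2) and (3) give

$$\|\langle R,R'\rangle\|_{L^p}\leq Cn\sqrt{p/N},\qquad \|\langle v,v'\rangle\|_{L^p}\leq C\sqrt{p/N}. \tag{22}$$

Moreover,

$$n^j\,\mathbb E\big\|\mathbb E[c_\Gamma\tilde e_\Gamma\mid x]\big\|^2
=n^j\,\mathbb E\big[c_\Gamma c'_\Gamma\langle\tilde e_\Gamma,\tilde e'_\Gamma\rangle\big]
\leq n^j\|c_\Gamma\|_{L^4}^2\,\|\langle\tilde e_\Gamma,\tilde e'_\Gamma\rangle\|_{L^2}. \tag{23}$$

Apply conditional Jensen and Hölder inequalities, Step 3 and (22). Up to a factor $(Cj)^{Cj}$, the right side of (23) is at most a product over the components of $\Gamma$, with these contributions:

- $n$ for each copy of $Y$;
- $n^{-1}N^{-1/2}$ for each edge of type 1, and $n^{-2}N^{-1}$ for each edge of type 0;
- $N^{-1}$ for the two ends of each path;
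- the square of the component's bound in Step 3.

Suppose a component has $l_1$ edges of type 1 and $l_0$ of type 0, and put $l=l_0+l_1$. A path with $l\geq1$ contributes at most

$$d\,N^{-l_1/2}(nN)^{-l_0}\leq\varepsilon^l.$$

A path with $l=0$ contributes $1/N$. A cycle contributes $N^{-l_1/2}(nN)^{-l_0}$, with an additional factor $n^2$ only when $l=l_0\geq2$. In either case this is at most $N^{-l/2}$.

A path contains $l+1$ copies of $Y$, and a cycle contains $l$. So every component contributes at most $\varepsilon^{1/2}$ per copy. Summing over the diagrams gives

$$(Cn)^j\,\mathbb E\|M_j\|^2\leq\big(Cj^C\varepsilon^{1/2}\big)^j.$$

Choose the exponent defining $D$ so that $CD^C\leq\frac12\varepsilon^{-1/4}$ for large $N$. The sum in (21) is then at most $\varepsilon^{1/4}$, which proves (c). ∎

## 6. Consequences

### 6.1. Recovery and the penalized criterion

**Corollary.** *Under the hypotheses of Theorem 1, with its constants suitably adjusted:*

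*(a) If $m\geq2kd$, GSSA recovers every $w$ with $\|w\|_{2,0}\leq k$ from $Aw$. For $1/3<\beta\leq1/2$ and $k=\lfloor\beta N\rfloor$, one may take exactly $m=2kd$.*

*(b) If $\kappa\geq2\beta+\epsilon$, then $\|\hat w-w\|\leq C\|\zeta\|$ for every such $w$ and every noise vector $\zeta$.*

*(c) In case (b), suppose that $\|\zeta\|^2<\alpha$ and that every nonzero block of $w$ has norm at least $C'\sqrt\alpha$, for a suitable constant $C'$. Run GSSA at each sparsity level up to $k$. The output with the smallest value of $\mathcal L$ is the global minimizer of (2).*

**Proof.** In (a), the output has zero residual, and the columns of any $2k$ blocks are almost surely linearly independent. The second assertion follows from $\psi^+(\beta)<2\beta$ for $\beta>1/3$.

For (b), take a union bound over at most $2^N$ submatrices. For large $d$, it gives $\|Ah\|\geq c_0\|h\|$ whenever $\|h\|_{2,0}\leq2k$. Apply this to $\hat w-w$.

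For (c), let $k_0=\|w\|_{2,0}$, and let $w^\star$ minimize $\mathcal L$. Since $\mathcal L(w)<\alpha(k_0+1)$, the vector $w^\star$ has at most $k_0$ nonzero blocks.

Suppose it misses $l\geq1$ active blocks of $w$. Its squared residual is then less than $(l+1)\alpha$. If $C'\geq3/c_0$, that squared residual is also at least $(3\sqrt l-1)^2\alpha\geq4l\alpha$, a contradiction.

So $w^\star$ is the least squares fit on the true support. By (b), GSSA returns this fit at level $k_0$ when $C'$ is large enough. ∎

### 6.2. Comparison with group Lasso

The table gives the ratios $\kappa$ for recovery of all signals, with large fixed $d$. The third column is the larger of the uniqueness limit and the barrier of Theorem 2.

| $\beta$ | Uniqueness | With low-degree barrier | GSSA | $\ell_{2,1}$ guarantee [6] |
|---|---|---|---|---|
| 0.05 | 0.100 | 0.143 | 0.143 | 0.190 |
| 0.10 | 0.200 | 0.270 | 0.270 | 0.360 |
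| 0.15 | 0.300 | 0.383 | 0.383 | 0.510 |
| 0.25 | 0.500 | 0.563 | 0.571 | 0.750 |
| 1/3 | 0.667 | 0.667 | 0.667 | 0.889 |
| 0.40 | 0.800 | 0.800 | 0.800 | 0.960 |

## 7. Conclusion

For Gaussian matrices with large fixed block length, an efficient $\ell_{2,0}$ method needs fewer measurements than the known $\ell_{2,1}$ guarantee at every density below one half. Below density $1/5$ it saves a quarter of them, and a low-degree barrier begins at exactly that ratio. Above density $1/3$ it reaches the uniqueness limit.

Two questions remain open. One is whether an algorithm can reach $3\beta(1-\beta)$ on $[1/5,1/3)$. The other is whether the same performance can be obtained without branching, for example by adding the spectral directions of Algorithm 1 to the block updates of GHTA.
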